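\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\title{Robust Tucker Decomposition Has Approximation Threshold $k^{\Theta(q)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the number of modes affects the approximability of tensor decompositions under robust losses. In the Frobenius norm, the best rank-$k$ Tucker decomposition of a $q$-mode tensor is easy to approximate within $\sqrt q$. Mahankali, Woodruff and Zhang gave an algorithm for a loss which is an $\ell_1$ norm along one mode, provided that this mode is not compressed. We ask what it costs to compress such modes, and show that each one costs a factor $k^{\Theta(1)}$. With $s\ge3$ compressed robust modes, no polynomial time algorithm achieves a factor $k^{cs}$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$, where $c>0$ is an absolute constant. A factor $q\,(2k)^{s/2+O(1)}\log\nnz(A)$ is achievable. In particular, entrywise $\ell_1$ Tucker decomposition is hard to approximate within $k^{\Omega(q)}$, and we prove the same for entrywise $\ell_r$ for every rational $1\le r<2$. The hardness comes entirely from the interaction between modes, since every flattening of our instances has a known good approximation. We also show that Tensor Trains avoid this loss: in entrywise $\ell_1$ they can be approximated within $(2k)^{O(\log q)}\log\nnz(A)$ with no increase in rank.
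\end{abstract}

\section{Introduction}

Most algorithms for Tucker decomposition work one mode at a time. They flatten the tensor along a mode, approximate the resulting matrix, and keep its column span. In the Frobenius norm the squared errors of these steps add, so $q$ modes cost only a factor $\sqrt q$ \cite{LMV00}.

When the data contain outliers, one would rather use an $\ell_1$-type loss. The matrix step is still available, since entrywise $\ell_1$ approximation of rank $k$ has a polynomial time algorithm with factor $\poly(k)\log n$ \cite{SWZ17}. For tensors, Mahankali, Woodruff and Zhang \cite{MWZ} considered the sum of the Frobenius norms of the faces along the last mode. They compress the first $p$ modes and obtain a factor nearly linear in $p$. Their argument needs $p<q$, so the one mode that carries the $\ell_1$ norm is never compressed. To see what lies beyond this restriction, we let any set of modes carry the $\ell_1$ norm.

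\begin{definition}[Robust Modes]
Let $A\in\R^{n\times\cdots\times n}$ have $q$ modes, and let $R\subseteq[q]$ and $1\le r<2$. For $x\in[n]^R$, let $A(x,\cdot)$ be the subtensor whose indices in $R$ are fixed to $x$. Define
\[
\|A\|_{R,r}=\Big(\sum_{x\in[n]^R}\|A(x,\cdot)\|_F^r\Big)^{1/r},\qquad \|A\|_R=\|A\|_{R,1}.
\]
We call the modes in $R$ \textbf{robust}.
\end{definition}

The choice $R=\varnothing$ gives the Frobenius norm, and $R=\{q\}$, $r=1$ gives the loss of \cite{MWZ}. The choice $R=[q]$ gives the entrywise norm $\|A\|_r$. Write $M_i(A)$ for the flattening of $A$ whose rows are indexed by mode $i$.

\begin{problem}[Tucker-$(p,q)$ Decomposition with Robust Modes]\label{prob}
Given $A$ and $k$, minimize $\|A-X\|_{R,r}$ over tensors $X$ with $\rank M_i(X)\le k$ for all $i\in[p]$. We write $\OPT$ for the minimum, and $s=|R\cap[p]|$ for the number of \textbf{compressed robust modes}.
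\end{problem}

Our question is the following: \emph{how does the best polynomial time approximation factor depend on $s$?} The Frobenius case and the result of \cite{MWZ} both suggest a factor $\poly(q,k,\log n)$. We show that no such factor is possible.

\subsection{Our Contributions}

Our main result is that the losses from robust modes multiply, whatever algorithm is used.

\begin{theorem}\label{thm:hard}
For every rational $r\in[1,2)$ there is $c=c(r)>0$ with the following property. Fix any $p\le q$ and $R\subseteq[q]$ with $s\ge3$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized polynomial time algorithm approximates Problem \ref{prob} within a factor $k^{cs}$, even if its output may have rank $k+k^c$ on the compressed modes.
\end{theorem}

For $r=1$ this is tight up to the constant in the exponent and a logarithmic factor. Below, $\nnz(A)\ge2$ is the number of nonzero entries of $A$.

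\begin{theorem}\label{thm:tucker}
For $r=1$ and any $p\le q$ and $R$, Algorithm \ref{alg:tucker} runs in time $\poly(\nnz(A),n,q,k)$ and outputs matrices $P_1,\dots,P_p$ of rank at most $k$. With probability at least $9/10$, the tensor $X$ obtained from $A$ by applying each $P_i$ to mode $i$ satisfies
\[
\|A-X\|_R\le p\,(2k)^{s/2}\cdot\poly(k)\log\nnz(A)\cdot\OPT .
\]
\end{theorem}

For the loss of \cite{MWZ} we have $s\le1$. Theorem \ref{thm:tucker} therefore also covers the case $p=q$ which is excluded there. Table \ref{tab} summarizes these bounds, together with our bound for Tensor Trains.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Work & Decomposition and loss & Factor & Rank\\ \hline
\cite{LMV00} & Tucker, Frobenius & $\sqrt q$ & $k$\\
\cite{MWZ} & Tucker, $R=\{q\}$, $p<q$ & $O(p(\sqrt k\log k+\sqrt{\log(np)}))$ & $O(k\log^2k)$\\ \hline
Theorem \ref{thm:hard} & Tucker, entrywise $\ell_r$, $r<2$ & $k^{\Omega(q)}$ is hard & $k+k^c$\\
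Theorem \ref{thm:tucker} & Tucker, entrywise $\ell_1$ & $q(2k)^{q/2+O(1)}\log\nnz(A)$ & $k$\\
Theorem \ref{thm:tucker} & Tucker, $R=\{q\}$, $p\le q$ & $p\poly(k)\log\nnz(A)$ & $k$\\
Theorem \ref{thm:tree} & Tensor Train, entrywise $\ell_1$ & $(2k)^{O(\log q)}\log\nnz(A)$ & $k$\\ \hline
\end{tabular}
\caption{Polynomial time approximation factors, measured against the best decomposition of rank $k$.}
\label{tab}
\end{table}

\subsubsection{Techniques for Hardness}

\paragraph{A Parity Obstruction.}
We first construct a subspace $U_0$ and a $2t$-mode tensor $E$. Requiring the fibers to lie in $U_0$ is cheap on any $t$ modes and expensive on all $2t$. The subspace is the fixed space of a Hadamard matrix $K$. We start with a tensor $T$ whose entries all have the same magnitude. Applying $K$ to a set $S$ of modes makes $T$ sparser, and its $\ell_r$ norm falls exponentially in $|S|(2t-|S|)$. The sum $E$ of these tensors over $|S|<t$ is thus almost invariant under $K$ on each mode. However, applying $K$ to all modes negates $T$, so $T$ certifies that $E$ is far from every invariant tensor.

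\paragraph{Forcing Discrete Choices.}
We attach copies of $E$ to the edges of a graph. A solution can spend $h$ extra dimensions to lift the constraint at a vertex, and it must do so at an endpoint of every edge. The difficulty is that it could instead spread those dimensions over all vertices, using an arbitrary subspace. We tie many copies of the constraint together by a random linear map, and prove that such spreading gains essentially nothing. Unless a vertex receives almost all of its $h$ dimensions, the original constraint can be recovered on most of its copies by a linear map of norm at most $2$.

\subsubsection{Generalization: Tree Networks}

Let $\calT$ be a tree on the vertex set $[q]$. Each edge $e$ splits the modes into two groups and so defines a flattening $M_e$. A tensor has $\calT$-rank at most $k$ if all these flattenings have rank at most $k$. Equivalently, it is a tensor network on $\calT$ with dimension $k$ on every edge. A path gives the Tensor Train decomposition, and a star gives Tucker-$(q-1,q)$. The exponent of $k$ is governed by the maximum degree.

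\begin{theorem}\label{thm:tree}
Let $\calT$ have maximum degree $d\ge2$, and consider entrywise $\ell_1$ approximation by tensors of $\calT$-rank at most $k$.
\begin{enumerate}
\item Algorithm \ref{alg:tree} runs in time $\poly(\nnz(A),n,q,k^d)$ and outputs a network of $\calT$-rank at most $k$. With probability at least $9/10$, its approximation factor is $(8k)^{d\ln q}\poly(k)\log\nnz(A)$.
\item For every fixed $\calT$, no randomized polynomial time algorithm achieves the factor $k^{cd}$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$, where $c=c(1)$.
\end{enumerate}
\end{theorem}

\begin{remark}
We have not optimized $c$, and the proof gives $c(1)=1/1760$. Our lower bound does not rule out good bicriteria algorithms with output rank $2k$ or $\poly(k)$. We also do not determine whether the $\ln q$ in Theorem \ref{thm:tree} is needed.
\end{remark}

\subsection{Comparison to Prior Work}

Entrywise $\ell_1$ approximation of matrices is NP-hard already for $k=1$ \cite{GV18}, and conditional inapproximability results for entrywise norms appear in \cite{SWZ17,BBB19}. Because matrices admit the factor $\poly(k)\log n$, lower bounds for a single flattening cannot give an exponent of $k$ that grows with $q$. For tensors, \cite{SWZ19} gives algorithms for CP decomposition under several robust losses. In the Frobenius norm, the factor $\sqrt q$ is tight for the standard Tucker algorithms \cite{FG25}, and it caps any possible hardness result.

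To our knowledge, no hardness factor exponential in the number of modes was known for Tucker decomposition under any entrywise norm. Our instances have $n\le2k$, so for $s=q$ the factor $k^{cq}$ is a fixed power of the number $n^q$ of entries. Simply returning the Frobenius approximation gives a factor $\sqrt{qn^q}$ in $\ell_1$. In the worst case, then, an efficient algorithm can improve only the constant in that exponent. The sources of our techniques are discussed in Section \ref{sec:related}.

\appendix
\section*{Table of Contents for the Appendices}
\begin{itemize}
\item Section \ref{sec:prelim} fixes notation and states the results we use.
\item Section \ref{sec:tucker} proves Theorem \ref{thm:tucker}.
\item Section \ref{sec:tree} proves the first part of Theorem \ref{thm:tree}.
\item Section \ref{sec:hard} proves Theorem \ref{thm:hard} and the second part of Theorem \ref{thm:tree}.
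\item Section \ref{sec:related} covers further related work.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

For matrices and tensors, $\|\cdot\|_r$ is always the entrywise norm. Operator norms are written $\|\cdot\|_{r\to r}$. We write $P_{(i)}A$ for the result of applying the matrix $P$ to every mode-$i$ fiber of $A$, so that $\|P_{(i)}A\|_r\le\|P\|_{r\to r}\|A\|_r$. The running times of our algorithms count real arithmetic operations and allow exact singular value decompositions. Our hard instances have rational entries of polynomial bit length.

\begin{theorem}[\cite{SWZ17}]\label{thm:swz}
There is a polynomial time algorithm which, given a matrix $M$ with at most $N\ge2$ rows and columns, outputs $B$ of rank at most $k$ such that, with constant probability,
$\|M-B\|_1\le\poly(k)\log N\cdot\min_{\rank B'\le k}\|M-B'\|_1$.
\end{theorem}

We always delete zero rows and columns first, and keep the best of $O(\log q)$ runs. Then all of our at most $q$ calls succeed with probability $9/10$, and we condition on this event. Each call has $N=\poly(\nnz(A))$, so its factor is at most $\alpha=\poly(k)\log\nnz(A)$.

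\begin{lemma}[Lewis Bases]\label{lem:lewis}
Given a subspace $U\subseteq\R^N$ of dimension at most $k$, one can compute in polynomial time matrices $\Psi$ and $\Psi^\sharp$ such that $\Psi$ has column span $U$, $\Psi^\sharp\Psi=I$, and for all $x,y$,
\[
\|\Psi x\|_1\le\sqrt{2k}\,\|x\|_2,\qquad\|\Psi^\sharp y\|_2\le\|y\|_1 .
\]
In particular, the \textbf{Lewis projection} $\Psi\Psi^\sharp$ onto $U$ has $\|\Psi\Psi^\sharp\|_{1\to1}\le\sqrt{2k}$.
\end{lemma}
\begin{proof}
Let $B$ be a basis matrix for $U$, and ignore its zero rows. Its $\ell_1$ Lewis weights are the positive numbers $\bar w_i$ which equal the leverage scores of $\mathrm{diag}(\bar w)^{-1/2}B$. They sum to $\dim U$ and can be approximated within any constant factor in polynomial time \cite[Section 3]{CP15}. Compute $w$ with $1.2\bar w\le w\le1.3\bar w$. Let $W=\mathrm{diag}(w)$, and let $O$ be an orthonormal basis for the column span of $W^{-1/2}B$. The $i$th row of $O$ has squared norm at most $(1.3/1.2)\bar w_i\le w_i$.

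Set $\Psi=W^{1/2}O$ and $\Psi^\sharp=O^TW^{-1/2}$. The first bound follows from Cauchy--Schwarz and $\sum_iw_i\le2k$. The second holds because each column of $\Psi^\sharp$ has Euclidean norm at most $1$.
\end{proof}

\begin{lemma}[Embedding $\ell_2$ in $\ell_1$]\label{lem:embed}
In each dimension $N$ there is an explicit matrix $\Gamma$ with $\poly(N)$ rows such that, for all vectors $y$ and matrices $Y$,
\[
\|y\|_2/\sqrt3\le\|\Gamma y\|_1\le\|y\|_2,\qquad\|Y\|_F/3\le\|\Gamma Y\Gamma^T\|_1\le\|Y\|_F .
\]
Here each $\Gamma$ is taken in the dimension that fits.
\end{lemma}
\begin{proof}
The rows of $\Gamma$ are the points of a $4$-wise independent space of sign vectors, divided by their number. For independent samples $\xi,\xi'$, the variable $Z=\xi^Ty$ has $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. Using this twice, with Minkowski's inequality, $Z=\xi^TY\xi'$ has $\mathbb EZ^4\le9(\mathbb EZ^2)^2$. Now use $(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\le\mathbb E|Z|\le(\mathbb EZ^2)^{1/2}$.
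\end{proof}

\begin{theorem}[Hanson--Wright Inequality \cite{RV13}]\label{thm:hw}
There is an absolute constant $c_1>0$ such that for a uniformly random sign vector $\xi$, any square matrix $M$ and $u>0$,
\[
\Pr\big[|\xi^TM\xi-\Tr M|>u\big]\le2\exp\big(-c_1\min\{u^2/\|M\|_F^2,\ u/\|M\|_{2\to2}\}\big).
\]
\end{theorem}

\section{Approximation Algorithm for Tucker-$(p,q)$ Decomposition}\label{sec:tucker}

The algorithm treats the modes separately. It uses Lewis projections on robust modes and orthogonal projections on the others.

\begin{algorithm}[h]
\caption{Tucker-$(p,q)$ decomposition with robust modes $R$ and output rank $k$.}\label{alg:tucker}
\begin{algorithmic}
\For{$i=1,\dots,p$}
\State $M\gets M_i(A)$ with its zero rows and columns deleted
\State Write $M=[M^1,M^2,\dots]$, grouping the columns by their indices in $R\setminus\{i\}$
\State $M'\gets[M^1\Gamma^T,M^2\Gamma^T,\dots]$
\If{$i\in R$}
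\State $B\gets$ the output of Theorem \ref{thm:swz} on $M'$
\State $P_i\gets$ the Lewis projection onto the column span of $B$
\Else
\State $B\gets$ the output of Theorem \ref{thm:swz} on $\Gamma M'$
\State $P\gets$ the Lewis projection onto the row span of $B$
\State $P_i\gets$ the orthogonal projection onto the column span of $M'P^T$
\EndIf
\EndFor
\State \Return $P_1,\dots,P_p$, padded with zeros on the deleted coordinates
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:tucker}]
Fix $i$. If $i\in R$, then $\|A\|_R$ is the sum of the Euclidean norms of the rows of all the blocks $M^g$. If $i\notin R$, it is $\sum_g\|M^g\|_F$. Apply the same deletions and embeddings to the flattening of an optimal solution. By Lemma \ref{lem:embed}, the matrix passed to Theorem \ref{thm:swz} is within $\OPT$ of a matrix of rank $k$. Hence $B$ has error at most $\alpha\OPT$.

If $i\in R$, then
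\[
\|(I-P_i)_{(i)}A\|_R\le\sqrt3\,\|(I-P_i)(M'-B)\|_1\le\sqrt3(1+\sqrt{2k})\alpha\OPT .
\]
If $i\notin R$, then, summing over the columns $j$ of $M'$,
\begin{align*}
\|(I-P_i)_{(i)}A\|_R&\le3\|\Gamma(I-P_i)M'\|_1\le3\sum_j\|(I-P_i)M'e_j\|_2\le3\sum_j\|(M'-M'P^T)e_j\|_2\\
&\le3\sqrt3\,\|(\Gamma M'-B)(I-P)^T\|_1\le3\sqrt3(1+\sqrt{2k})\alpha\OPT .
\end{align*}
Applying $P_j$ to mode $j$ increases $\|\cdot\|_R$ by a factor of at most $\|P_j\|_{1\to1}\le\sqrt{2k}$ if $j\in R$, by the triangle inequality. It does not increase $\|\cdot\|_R$ if $j\notin R$. The error bound now follows from
\[
A-X=\sum_{i=1}^p(P_1)_{(1)}\cdots(P_{i-1})_{(i-1)}(I-P_i)_{(i)}A .
\]
All matrices in the loop have dimensions $\poly(\nnz(A))$, which gives the running time.
\end{proof}

\section{Approximation Algorithm for Tree Networks}\label{sec:tree}

On a tree we can approximate the two sides of an edge separately and then join the results. Let $B$ have rank at most $k$. Take Lewis bases $\Psi_1,\Psi_2$ of its column and row spans, and write $B=\Psi_1\Sigma\Psi_2^T$. Lemma \ref{lem:lewis} is unaffected by rotating the bases, so we may take $\Sigma$ diagonal and nonnegative. Let $\Sigma^{[\theta]}$ invert the diagonal entries larger than $\theta$ and set the others to zero.

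\begin{lemma}[Joining Two Approximations]\label{lem:join}
Suppose $\|X-B\|_1\le\eta$ and $\|Y-B\|_1\le\eta$. Then $Z=(\Psi_2^\sharp)^T\Sigma^{[\eta/k]}\Psi_1^\sharp$ satisfies $\|XZY-B\|_1\le6k\eta$.
\end{lemma}
\begin{proof}
If $\eta=0$, then $XZY=BZB=B$. Otherwise, write
\[
XZY-B=(BZB-B)+BZ(Y-B)+(X-B)ZB+(X-B)Z(Y-B).
\]
The first term is a sum of at most $k$ matrices $-\Sigma_{jj}(\Psi_1e_j)(\Psi_2e_j)^T$ with $\Sigma_{jj}\le\eta/k$, so its norm is at most $2k\eta$. Both $BZ=\Psi_1\Sigma\Sigma^{[\eta/k]}\Psi_1^\sharp$ and $(ZB)^T$ have $1\to1$ norm at most $\sqrt{2k}$. The two middle terms thus contribute at most $2\sqrt{2k}\,\eta$. Every entry of $Z$ has magnitude at most $k/\eta$, so the last term has norm at most $k\eta$.
\end{proof}

We split $\calT$ recursively, each time deleting the edge from a centroid of the current subtree to its largest branch. If the subtree has $q'$ vertices, that branch has between $(q'-1)/d$ and $q'/2$ vertices. Each part therefore keeps at most a $1-1/d$ fraction of the edges. A single vertex has \emph{height} $0$. A larger subtree, and the edge that splits it, have height one more than the larger height of the two parts. All heights are at most $1+d\ln q$.

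\begin{algorithm}[h]
\caption{Entrywise $\ell_1$ approximation with $\calT$-rank $k$.}\label{alg:tree}
\begin{algorithmic}
\For{each edge $e=\{u,v\}$}
\State $B_e\gets$ the output of Theorem \ref{thm:swz} on $M_e(A)$, with rows indexed by the side of $u$
\State Factor $B_e=\Psi_{e,u}\Sigma_e\Psi_{e,v}^T$ as above
\EndFor
\State $\eps\gets\max_e\|M_e(A)-B_e\|_1$
\For{each vertex $v$}
\State $A_v\gets A$, with $\Psi_{e,u}^\sharp$ applied to the modes on the side of $u$ for each edge $e=\{u,v\}$
\EndFor
\State Place $A_v$ at each vertex $v$, and $\Sigma_e^{[(8k)^{j-1}\eps/k]}$ on each edge $e$ of height $j$
\State \Return the resulting network
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:tree}, Part 1]
For a subtree $\calT'$ in the recursion, let $X_{\calT'}$ be the network built in the same way from only the vertices and edges of $\calT'$. Each mode outside $\calT'$ stays open at the nearest vertex of $\calT'$, so $X_{\calT'}$ has all $q$ modes. We show by induction that if $\calT'$ has height $j$, then
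\[
\|X_{\calT'}-A\|_1+\eps\le(8k)^j\eps .
\]
For a single vertex, $X_{\calT'}=A$. Otherwise, let $e=\{u,v\}$ split $\calT'$ into $\calT_u$ and $\calT_v$, and set $\eta=(8k)^{j-1}\eps$. By construction,
\[
M_e(X_{\calT'})=M_e(X_{\calT_u})\,(\Psi_{e,v}^\sharp)^T\,\Sigma_e^{[\eta/k]}\,\Psi_{e,u}^\sharp\,M_e(X_{\calT_v}).
\]
The two outer matrices are within $\eta$ of $B_e$ by induction. Lemma \ref{lem:join} gives $\|X_{\calT'}-A\|_1+\eps\le6k\eta+2\eps\le8k\eta$, as claimed.

The flattenings of an optimal solution have rank at most $k$, so $\eps$ is at most $\alpha$ times the optimal error. This proves the approximation guarantee. Each $\Psi_{e,u}^\sharp$ has at most $k$ rows and $\nnz(A)$ nonzero columns. Each nonzero entry of $A$ therefore contributes to at most $k^d$ entries of $A_v$, which gives the running time.
\end{proof}

\section{Hardness of Robust Tucker Decomposition}\label{sec:hard}

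Fix a rational $r\in[1,2)$ and an integer $t\ge1$. Let $\gamma=1/r-1/2\in(0,1/2]$, and let $r'$ be the dual exponent, so that $1/r'=1/2-\gamma$. The following constants depend only on $r$:
\[
\lambda=\lceil2/\gamma\rceil,\qquad D=\lceil(2\lambda+8)/\gamma\rceil,\qquad\beta=D+4\lambda+7,\qquad c=\frac{\gamma}{16\beta}.
\]

\subsection{A Parity Obstruction}

Let $m\ge4$ be a power of $4$, and let $b=m^{2t-1}$. Define
\[
H=\frac1{\sqrt m}\begin{pmatrix}1&1\\1&-1\end{pmatrix}^{\otimes\log_2m},\qquad
J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}\otimes I_{m/2},\qquad K=H^{\otimes(2t-1)} .
\]
The matrix $H$ is symmetric and orthogonal, $\Tr H=0$, and $HJ=-JH$. Let $U_0=\{y\in\R^b:Ky=y\}$.

\begin{lemma}\label{lem:gadget}
There is an explicit rational tensor $E\in(\R^b)^{\otimes2t}$ and a number $\tau>0$ such that:
\begin{enumerate}
\item $\|E-X\|_r\ge\tau$ for every $X\in U_0^{\otimes2t}$.
\item For every set $W$ of $t$ modes, there is a tensor $E^W$ whose fibers along all modes of $W$ lie in $U_0$, with $\|E-E^W\|_r\le4^tb^{-3\gamma t/8}\tau$.
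\end{enumerate}
\end{lemma}
\begin{proof}
Index mode $u\in[2t]$ by tuples $x_u=(x_{uv})_{v\ne u}$ with $x_{uv}\in[m]$. Define
\[
T(x_1,\dots,x_{2t})=\prod_{u<v}M_{uv}(x_{uv},x_{vu}),\qquad M_{12}=JH,\quad M_{uv}=H\text{ otherwise}.
\]
For tensors of this product form, entrywise norms and inner products factor over the pairs $u<v$. Let $\tau=\|T\|_r$, and for $S\subseteq[2t]$ let $T_S=\big(\prod_{u\in S}K_{(u)}\big)T$.

In $T_S$, the factor $M_{uv}$ is multiplied by $H$ on the left if $u\in S$ and on the right if $v\in S$. If both happen, $H$ is unchanged and $JH$ becomes $-JH$. If exactly one happens, $H$ becomes $I$ and $JH$ becomes $\pm J$. Now $\|I\|_r/\|H\|_r=\|J\|_r/\|JH\|_r=m^{-\gamma}$, and $\langle H,I\rangle=\langle JH,J\rangle=\Tr H=0$. Therefore
\begin{equation}\label{eq:T}
\|T_S\|_r=m^{-\gamma|S|(2t-|S|)}\tau,\qquad T_{[2t]}=-T,\qquad\langle T,T_S\rangle=0\ \text{ for }0<|S|<2t .
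\end{equation}
Set $E=\sum_{|S|<t}T_S$.

For the first claim, $X$ is fixed by every $K_{(u)}$. So $\langle T,X\rangle=\langle T_{[2t]},X\rangle=-\langle T,X\rangle$, and this inner product is zero. By \eqref{eq:T}, $\langle T,E-X\rangle=\|T\|_2^2$. All entries of $T$ have the same magnitude, so $\|T\|_2^2=\|T\|_r\|T\|_{r'}$. H\"older's inequality gives $\|E-X\|_r\ge\tau$.

For the second claim, let $E^W=\sum_{S:\,|S\setminus W|<t/2}T_S$. For $u\in W$, the map $K_{(u)}$ permutes the terms of this sum, so the mode-$u$ fibers lie in $U_0$. Sets with $|S|<t/2$ occur in both $E$ and $E^W$, and sets with $|S|\ge3t/2$ occur in neither. Every other set has $|S|(2t-|S|)\ge3t^2/4$. By \eqref{eq:T} and $b\le m^{2t}$,
\[
\|E-E^W\|_r\le4^tm^{-3\gamma t^2/4}\tau\le4^tb^{-3\gamma t/8}\tau .\qedhere
\]
\end{proof}

\subsection{Forcing Discrete Choices}

Let $N\le b$, and set
\[
\mu=b^{-\lambda},\qquad h=b^D,\qquad C=b^5h/\mu^4,\qquad n=NCb\le b^\beta .
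\]
We index the coordinates of $\R^n$ by $[N]\times[C]\times[b]$. We call the first index the \emph{block} and the second the \emph{copy}. Let $G\in\R^{n\times Nh}$ be block diagonal, with independent uniformly random blocks $G_1,\dots,G_N\in\{\pm1\}^{Cb\times h}$. For a matrix $\Pi\in\R^{Nh\times Nh}$, write $\Pi_{aa'}$ for its $h\times h$ blocks.

We first show that most rows of $G\Pi G^T$ are close to their expectations. The point is that this holds for all $\Pi$ at once, including those chosen after seeing $G$.

\begin{lemma}\label{lem:random}
If $b$ is large enough in terms of $r$, the following holds with probability at least $0.995$. For every symmetric $\Pi$ with $\|\Pi\|_{2\to2}\le1$, all but at most $4C/b$ coordinates $x$ satisfy
\begin{equation}\label{eq:good}
\|G\Pi G^Te_x-\Tr(\Pi_{aa})\,e_x\|_{r'}\le b^{-3}h,
\end{equation}
where $a$ is the block of $x$.
\end{lemma}
\begin{proof}
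Let $g_x$ be row $x$ of $G$, so $\|g_x\|_2^2=h$. Note that $\mu^2h\ge b$ and $\log n\le\beta\log b$.

\paragraph{Part 1: Each column has few large entries.}
By Hoeffding's inequality and two $1/4$-nets of the sphere, an $h\times h$ random sign matrix has operator norm above $\sqrt{bh}$ with probability at most $81^he^{-bh/8}$. Take a union bound over the at most $Nn^h$ such submatrices of the $G_a$. With probability $1-o(1)$ as $b\to\infty$, every set of $h$ rows of $G$ then has operator norm at most $\sqrt{bh}$, because $G$ is block diagonal. Since $\|\Pi g_x\|_2\le\sqrt h$, we get the following for all $\Pi$ and $x$:
\begin{quote}
$(*)$ The $h$ largest entries of $G\Pi g_x$ in magnitude have sum of squares at most $bh^2$. Hence all its other entries have magnitude at most $\sqrt{bh}\le\mu h$, and at most $b/\mu^2$ entries have magnitude above $\mu h$.
\end{quote}

\paragraph{Part 2: Few columns have any large deviation.}
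Define $Z^\Pi_{xy}=g_x^T\Pi g_y$ for $x\ne y$, and $Z^\Pi_{xx}=g_x^T\Pi g_x-\Tr\Pi_{aa}$. Call the set $\{x,y\}$ \emph{bad} for $\Pi$ if $|Z^\Pi_{xy}|>\mu h$, where $x=y$ is allowed.

For fixed $\Pi$, the variable $Z^\Pi_{xy}$ is a centered quadratic form in the signs of $g_x$ and $g_y$. Its matrix has operator norm at most $1$ and squared Frobenius norm at most $h$. By Theorem \ref{thm:hw},
\[
\Pr\big[|Z^\Pi_{xy}|>\mu h/2\big]\le2e^{-c_1\mu^2h/4},
\]
and these events are independent for disjoint sets $\{x,y\}$.

Take a $(\mu/4)$-net of the allowed matrices $\Pi$ in operator norm, of size at most $(12/\mu)^{b^2h^2}$. Moving $\Pi$ to a nearest net point changes each $Z^\Pi_{xy}$ by at most $\mu h/2$. Let $\rho=b^3h/\mu^2$. The probability that some $\Pi$ has $\rho$ pairwise disjoint bad sets is then at most
\[
(12/\mu)^{b^2h^2}\big(2n^2e^{-c_1\mu^2h/4}\big)^\rho\le\exp\big(O(b^2h^2\log b)-c_1b^3h^2/8\big)=o(1).
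\]
Suppose this does not happen, and fix $\Pi$. A maximal family of disjoint bad sets covers fewer than $2\rho$ coordinates, and every bad set contains one of them. By $(*)$ and the symmetry of $\Pi$, each coordinate lies in at most $b/\mu^2$ bad sets of size two. So at most $2\rho(1+b/\mu^2)\le4C/b$ coordinates lie in a bad set.

\paragraph{Part 3: The remaining columns satisfy \eqref{eq:good}.}
Let $x$ lie in no bad set. The vector in \eqref{eq:good} has entries $Z^\Pi_{yx}$, all of magnitude at most $\mu h$. Split it into three pieces. The entry $y=x$ contributes at most $\mu h\le b^{-4}h$. The other positions among the $h$ largest in $(*)$ contribute at most
\[
(\mu h)^{2\gamma}(\sqrt b\,h)^{1-2\gamma}\le b^{-7/2}h,
\]
by the inequality $\|z\|_{r'}\le\|z\|_\infty^{2\gamma}\|z\|_2^{1-2\gamma}$. The remaining positions contribute at most
\[
n^{1/r'}\sqrt{bh}\le\sqrt b\,(n/h)^{1/2}h^{1-\gamma}\le b^{2\lambda+4-\gamma D}h\le b^{-4}h .
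\]
For $b\ge16$ the total is at most $b^{-3}h$.
\end{proof}

Let $\iota_{a,j}:\R^b\to\R^n$ be the coordinate inclusion into block $a$, copy $j$. Let $Q=(I-K)/2$, the orthogonal projection with kernel $U_0$, and let $\widetilde Q=I_{NC}\otimes Q$. Define
\[
\Phi=G^T\widetilde Q:\R^n\to(\R^h)^N,\qquad V_I=\{z:(\Phi z)_a=0\text{ for all }a\in I\},\qquad V_*=V_{[N]}=\ker\Phi .
\]
By definition,
\begin{equation}\label{eq:incl}
\iota_{a,j}(U_0)\subseteq V_*\subseteq V_I\quad\text{for all }a,\qquad\iota_{a,j}(\R^b)\subseteq V_I\quad\text{for }a\notin I .
\end{equation}
Thus $V_I$ lifts the constraint on the blocks outside $I$. The next lemma shows that any subspace containing $V_*$, of about the same dimension, leaves at least $|I|$ blocks constrained.

\begin{lemma}\label{lem:rigid}
If $b$ is large enough in terms of $r$, the following hold with probability at least $0.99$.
\begin{enumerate}
\item $\dim V_I=n-|I|h$ for every $I\subseteq[N]$.
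\item Let $\kappa\in[N]$, and let $V\supseteq V_*$ have $\dim V\le n-(\kappa-\frac12)h$. Then there is a set of at least $\kappa$ \emph{heavy} blocks and a set of at most $4C/b$ \emph{damaged} copies with the following property. For every heavy $a$ and undamaged $j$, there is a linear map $L:\R^n\to\R^b$ with
\[
L\iota_{a,j}=I_b,\qquad L(V)\subseteq U_0,\qquad\|L\|_{r\to r}\le2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For the first claim it suffices to show that $\Phi$ is onto. Fix a block, and take the first row of each of its $C$ copies in $\widetilde QG$. These are independent random vectors in $\R^h$. The inner product of one of them with a fixed nonzero vector is a nontrivial linear combination of random signs, so it is nonzero with probability at least $1/2$. The expected number of such rows needed to span $\R^h$ is therefore at most $2h$. By Markov's inequality, $\Phi$ fails to be onto with probability at most $2Nh/C=o(1)$.

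For the second claim, assume that $\Phi$ is onto and that the conclusion of Lemma \ref{lem:random} holds. Let $\Pi$ be the orthogonal projection onto $\Phi(V)^\perp$. Since $V\supseteq\ker\Phi$,
\[
\sum_a\Tr\Pi_{aa}=n-\dim V\ge(\kappa-\tfrac12)h .
\]
Call $a$ heavy if $\Tr\Pi_{aa}\ge h/(2N)$. Each trace is at most $h$, and the blocks that are not heavy contribute less than $h/2$ in total. So there are at least $\kappa$ heavy blocks. Call a copy $j$ damaged if \eqref{eq:good} fails for some coordinate with second index $j$.

Fix a heavy $a$ and an undamaged $j$, and write $\iota=\iota_{a,j}$. Define $\Delta$ by
\[
\iota^T+\Delta=\frac{\iota^TG\Pi G^T}{\Tr\Pi_{aa}} .
\]
Since $\Pi\Phi$ vanishes on $V$, we have $(\iota^T+\Delta)\widetilde Qz=0$ for $z\in V$. By \eqref{eq:good}, each of the $b$ rows of $\Delta$ has $\ell_{r'}$ norm at most $2Nb^{-3}\le2b^{-2}$. Hence $\|\Delta\|_{r\to r}\le2/b$. Now set
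\[
\Delta'=(I+\Delta\iota)^{-1}\Delta(I-\iota\iota^T),\qquad L=\iota^T+\Delta'\widetilde Q .
\]
Then $\|\Delta'\|_{r\to r}\le4/b$, $\Delta'\iota=0$, and $\iota^T+\Delta'=(I+\Delta\iota)^{-1}(\iota^T+\Delta)$.

We check the three properties. First, $\widetilde Q\iota=\iota Q$, so $L\iota=I_b$. Second, for $z\in V$ we have $(\iota^T+\Delta')\widetilde Qz=0$, so
\[
Lz=\iota^Tz-\iota^T\widetilde Qz=(I-Q)\iota^Tz\in U_0 .
\]
Third, $\|Qy\|_r\le\sqrt b\,\|y\|_2\le\sqrt b\,\|y\|_r$ for $y\in\R^b$. So $\|L\|_{r\to r}\le1+4/\sqrt b\le2$.
\end{proof}

\subsection{The Reduction}

We reduce from the following problem. Given $\calF\subseteq[N]\times[N]$ and $\kappa\in[N]$, decide whether there are sets $I,I'\subseteq[N]$ of size $\kappa$ with $\calF\cap(I\times I')=\varnothing$. This is Balanced Complete Bipartite Subgraph on the bipartite complement of $\calF$, which is NP-complete \cite[Problem GT24]{GJ79}.

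\begin{theorem}\label{thm:gap}
For fixed $r$ and $t$, there is a randomized polynomial time reduction from $(\calF,\kappa)$ to a rank $k$, a threshold $\nu>0$, and a rational tensor $A$ with $2t+1$ modes of dimension $n\le2k$. With probability at least $0.99$:
\begin{enumerate}
\item On a yes instance, some $X$ has $\rank M_i(X)\le k$ for all $i\le2t+1$ and $\|A-X\|_r\le\nu/(2k^{4ct})$.
\item On a no instance, every $X$ with $\rank M_i(X)\le k+k^c$ for all $i\le2t$ has $\|A-X\|_r>\nu$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose the least $m$ for which $b=m^{2t-1}$ is large enough for Lemma \ref{lem:rigid} and satisfies
\[
b\ge\max\big\{16t,\ 4N^{2t},\ (128N^2)^{8/\gamma}\big\}.
\]
Then $b$ and $n$ are polynomial in $N$. Sample $G$, and assume the conclusions of Lemma \ref{lem:rigid}. Set
\[
k=n-\kappa h,\qquad\nu=4^{-t-1}C^{1/r}\tau .
\]
We have $n/2\le k\le b^\beta$. Consequently $k^{4ct}\le b^{\gamma t/4}$ and $k^c\le h/2$.

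We specify $A$ by its slices along the last mode. For every $\sigma=(a_1,\dots,a_{2t},j)$ with $j\in[C]$ and $(a_{2i-1},a_{2i})\in\calF$ for all $i\in[t]$, there is a slice
\[
A_\sigma=(\iota_{a_1,j}\otimes\cdots\otimes\iota_{a_{2t},j})E .
\]
Let $A'$ be the tensor formed by these slices. There is one further slice $A_*=\Lambda P_*^{\otimes t}\in V_*^{\otimes2t}$. Here $P_*$ is the orthogonal projection onto $V_*$, viewed as a $2$-mode tensor, and $\Lambda$ is an integer of polynomial size with $\Lambda\ge2tn^{t+1}(\|A'\|_2+\nu)$. The number of slices is at most $N^{2t}C+1\le n/2\le k$. We pad with zero slices to reach $n$. All entries are rational and computable in polynomial time.

\paragraph{Part 1: Yes instances.}
Let $I,I'$ be a solution. We use the $k$-dimensional subspace $V_I$ on the odd modes in $[2t]$, and $V_{I'}$ on the even ones. Set $X_*=A_*$.

Fix $\sigma$. For each $i$, either $a_{2i-1}\notin I$ or $a_{2i}\notin I'$. Choose one such mode from each pair, and let $W$ consist of the other $t$ modes. Set $X_\sigma=(\bigotimes_u\iota_{a_u,j})E^W$. By \eqref{eq:incl}, its fibers along every mode lie in the subspace assigned to that mode. The last flattening of $X$ has at most $k$ nonzero rows, so all ranks are at most $k$. By Lemma \ref{lem:gadget} and the choice of $b$,
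\[
\|A-X\|_r\le(N^{2t}C)^{1/r}\,4^tb^{-3\gamma t/8}\tau\le4\,(16N^2)^t\,b^{-3\gamma t/8}\,\nu\le\tfrac12b^{-\gamma t/4}\nu\le\frac{\nu}{2k^{4ct}} .
\]

\paragraph{Part 2: Passing to subspaces that contain $V_*$.}
Suppose $\|A-X\|_r\le\nu$, and that for each $u\in[2t]$ the column span $U_u$ of $M_u(X)$ has dimension at most $k+h/2$. Write $P_U$ for the orthogonal projection onto $U$. The mode-$u$ flattening $M$ of $A_*$ has $MM^T=\Lambda^2(\dim V_*)^{t-1}P_*$. Hence
\[
\Lambda\|(I-P_{U_u})P_*\|_F\le\|A_*-X_*\|_2\le\|A_*-X_*\|_r\le\nu .
\]
So every unit vector of $V_*$ is within $\zeta=\nu/\Lambda<1$ of $U_u$. In particular $P_{U_u}$ is injective on $V_*$, and by taking adjoints, $P_*$ maps $U_u$ onto $V_*$. It follows that
\[
V_u=V_*\oplus(U_u\cap V_*^\perp)
\]
has the same dimension as $U_u$. Also, every unit vector of $V_u$ is within $\zeta$ of $U_u$. The largest principal angle between subspaces of equal dimension is symmetric, so $\|(I-P_{V_u})P_{U_u}\|_{2\to2}\le\zeta$.

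Let $X'$ consist of the slices $X_\sigma$, and obtain $X''$ by applying $P_{V_u}$ to mode $u$ of $X'$ for each $u\in[2t]$. A telescoping sum gives $\|X'-X''\|_2\le2t\zeta\|X'\|_2\le2t\zeta(\|A'\|_2+\nu)\le\nu n^{-t-1}$. These tensors have at most $n^{2t+1}$ entries, so $\|X'-X''\|_r<\nu$. Therefore
\begin{equation}\label{eq:close}
\|A'-X''\|_r<2\nu,\qquad X''_\sigma\in V_1\otimes\cdots\otimes V_{2t}\ \text{ for every }\sigma .
\end{equation}

\paragraph{Part 3: No instances.}
We show that \eqref{eq:close} is impossible on a no instance. Each $V_u$ contains $V_*$ and has dimension at most $n-(\kappa-\frac12)h$. By Lemma \ref{lem:rigid}, it has at least $\kappa$ heavy blocks. For each $i\in[t]$ there is then an edge $(a_{2i-1},a_{2i})\in\calF$ whose endpoints are heavy for $V_{2i-1}$ and $V_{2i}$ respectively.

At least $C-8tC/b\ge C/2$ copies $j$ are undamaged for all $2t$ subspaces. Fix such a copy, let $\sigma=(a_1,\dots,a_{2t},j)$, and let $L_1,\dots,L_{2t}$ be the maps from Lemma \ref{lem:rigid}. Their tensor product sends $A_\sigma$ to $E$, sends $X''_\sigma$ into $U_0^{\otimes2t}$, and increases $\|\cdot\|_r$ by a factor of at most $4^t$. By Lemma \ref{lem:gadget}, $\|A_\sigma-X''_\sigma\|_r\ge4^{-t}\tau$. Summing $r$th powers over these copies gives
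\[
\|A'-X''\|_r\ge(C/2)^{1/r}4^{-t}\tau\ge2\nu,
\]
which contradicts \eqref{eq:close}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Let $t=\lfloor(s-1)/2\rfloor$, so that $2t+1\le s\le4t$. Place the tensor of Theorem \ref{thm:gap} on $2t+1$ of the compressed robust modes, and tensor it with $e_1$ on every other mode. On tensors padded in this way, $\|\cdot\|_{R,r}$ is the entrywise $\ell_r$ norm. Conversely, restricting an arbitrary solution to index $1$ on the padded modes increases neither its error nor its ranks.

On a yes instance, a $k^{cs}$-approximation therefore has error at most $\nu/2$. On a no instance, every permitted output has error above $\nu$. Evaluating the error to constant relative precision distinguishes the two cases, so $\mathsf{NP}\subseteq\mathsf{BPP}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tree}, Part 2]
Let $v$ have degree $d$, and let $t=\lfloor d/2\rfloor\ge d/4$. Place the last mode of the tensor of Theorem \ref{thm:gap} at $v$ and its other modes at $2t$ neighbors of $v$. Pad with $e_1$ elsewhere. For a padded tensor, the edges to those neighbors give the first $2t$ flattenings, and all other edges give flattenings of rank at most $1$. The previous proof now applies.
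\end{proof}

\begin{remark}
Fix one mode $u\le2t$, and use the same set $W\ni u$ for every slice in Part 1 of the proof of Theorem \ref{thm:gap}. This shows that $M_u(A)$ is within $\nu/(2k^{4ct})$ of an explicit matrix with columns in $V_*$, on both yes and no instances. The problem therefore stays hard when these approximations are supplied with the input. The no instances also show, unconditionally, that $\OPT$ can exceed the optimal error of every single-mode flattening by a factor $k^{cs}$.
\end{remark}

\section{Additional Related Work}\label{sec:related}

Lemma \ref{lem:gadget} is a real analogue of a failure of robust testability for tensor product codes \cite{BS06,Val05}. The case $t=1$ parallels the observation of Kalachev and Panteleev \cite{KP22} that two codes with mutually orthogonal parity checks are not product-expanding. For larger $t$ we use a parity contradiction that becomes visible only across a large cut. This is the idea behind Tseitin formulas and their degree lower bounds \cite{Tse68,Gri01}. Lemmas \ref{lem:random} and \ref{lem:rigid} follow the method of Gluskin \cite{Glu81}, who controlled all linear maps between random normed spaces by a union bound over a net of operators.

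A balanced recursion giving a factor $k^{O(\log q)}$ appears in the analysis of Tensor Train cross approximation in the maximum norm by Savostyanov \cite{Sav14} and Osinsky \cite{Osi19}. Section \ref{sec:tree} adapts that recursion to $\ell_1$, using Lewis bases in place of maximum volume submatrices. The shape of the resulting network is that of the two-sided sketch of \cite{KVV23}.

For matrices and fixed $k$, approximation schemes for entrywise $\ell_r$ are known for $r<2$ \cite{BBB19} and for even $r$ \cite{ABH26}. In our hard instances $k$ grows with the input. The L1-Tucker problem of \cite{CPM19} maximizes the $\ell_1$ norm of the core, which is a different objective from ours. Robust tensor recovery methods such as \cite{GQ14,SX23} aim to recover a planted low rank tensor, whereas our input is arbitrary.

\end{document}
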